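\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4wide}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\CD}{\mathcal C_{\mathrm{Disp}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Beyond conformal batch prediction with many classes:\\ a square-root law under label noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $r$ calibration examples from each of $K$ classes and a batch of $m$ unlabeled examples. We want a set $\cC$ of label vectors that covers the true vector with probability $1-\alpha$, whatever that vector is, when the examples are iid within classes. Gazin, Heller, Roquain and Solari build such sets from conformal $p$-values and permutation tests. We study how far they can be improved as $K\to\infty$, in terms of the typical value of the width $|\cC|^{1/m}$. Suppose that $r\ge2$ is fixed, that $m\ge\sqrt K\log K$, and that a fixed positive fraction of the labels is random noise. Then every conformal set, meaning every set that stays valid under within-class exchangeability, has width of order $K$, and every valid set has width at least of order $\sqrt K$. An explicit non-conformal set attains $\sqrt K$ when the class-wise error rates of the classifier are at most $1/2$ and are either known or equal. Its finite-sample coverage needs none of these conditions. For symmetric errors, we find the optimal conformal and unrestricted exponents for $r$ up to order $\log K$. Finally, for fixed $r\ge2$ and $m\ge K$, we construct a distribution on which all conformal sets have width at least of order $K/(\log K)^{2r+6}$, while a valid set has width $1+o(1)$. These upper bounds hold in probability, and the lower bounds with probability arbitrarily close to $1-\alpha$.
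\end{abstract}

\section{Introduction}

Conformal methods are usually applied to independent examples, although their coverage only uses exchangeability. For a single test example, little efficiency is lost in this way \citep{nouretdinov2003,vovk2025a}. We show that much more can be lost for the class-conditional batch prediction sets of \citet{gazin2024}, when the classes are numerous and each has few calibration examples.

Formally, write $[K]=\{1,\dots,K\}$, $K\ge2$. We observe calibration covariates $Z_{k,1},\dots,Z_{k,r}$ from each class $k\in[K]$, and batch covariates $X_1,\dots,X_m$, all in a space $\mathcal X$. The calibration labels are thus fixed, or conditioned upon. Given distributions $Q=(Q_k)_{k\in[K]}$ on $\mathcal X$ and $y\in[K]^m$, let $\P_{Q,y}$ be the law under which the covariates are independent, with $Z_{k,j}\sim Q_k$ and $X_i\sim Q_{y_i}$. A batch prediction set $\cC\subset[K]^m$ is a measurable function of the covariates and of an independent random seed. Fix $\alpha\in(0,1)$. We consider two guarantees:
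\begin{align}
\P_{Q,y}(y\in\cC)&\ge1-\alpha &&\text{for all $y$ and all $Q$};\label{valid}\\
\Q(y\in\cC)&\ge1-\alpha &&\text{for all $y$ and all $y$-invariant laws $\Q$}.\label{conf}
\end{align}
Here the $k$th \emph{group} consists of $Z_{k,1},\dots,Z_{k,r}$ and of the $m_k(y)$ covariates $X_i$ with $y_i=k$. A law is \emph{$y$-invariant} if it is unchanged by permutations within the groups. We call $\cC$ \emph{valid} if it satisfies \eqref{valid}, and \emph{conformal} if it satisfies the stronger property \eqref{conf}.

Guarantee \eqref{valid} is the goal in the conditional model of \citet{gazin2024}, and it allows an arbitrary label shift. All the sets that they prove valid in that model are conformal, whatever the score or the combining function (see \S~\ref{sec:lowconf}).

We measure a set by its \emph{width} $|\cC|^{1/m}$, the effective number of labels per example. The uninformative set $[K]^m$ has width $K$. Widths are evaluated under a law $\P$ with class distributions $(P_k)_{k\in[K]}$ and batch labels drawn iid from some $\pi$. The $X_i$ are then iid with law $R=\sum_k\pi_kP_k$. We say that there is \emph{label noise of level} $\varepsilon\in(0,1)$ if
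\begin{equation}\label{noise}
P_k\ge\varepsilon R\quad\text{for all }k\in[K],\qquad\text{and we then put}\quad A:=K\varepsilon^r .
\end{equation}
This holds whenever each label is replaced, with probability $\varepsilon$, by an independent draw from $\pi$. Limits are taken as $K\to\infty$ with $\alpha$ fixed, and the other objects may depend on $K$.

We prove the following results.
\begin{itemize}
\item[(i)] Under \eqref{noise}, for large $A$, conformal sets have width at least of order $A$, and valid sets have width at least of order $\sqrt A$ (Theorems~\ref{th:conf} and~\ref{th:any}). These bounds are non-asymptotic. They hold with probability close to $1-\alpha$, which cannot be raised since a valid set may be empty with probability $\alpha$.
\item[(ii)] Let $\varepsilon$ and $r\ge2$ be fixed and $m\ge\sqrt K\log K$. An explicit valid set attains the order $\sqrt A$, given a classifier whose class-wise error rates are at most $1/2$ and are known or equal (Theorem~\ref{th:sqrt}). The conformal width can then be reduced to its square root, and no further.
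\item[(iii)] Without \eqref{noise}, the gain can be almost total. If $2\le r=o(\log K)$ and $m\ge K$, there are distributions with conformal width $K^{1-o(1)}$ and optimal width $K^{o(1)}$ (Theorem~\ref{th:total}). If $r/\log K\to\infty$, $m\to\infty$ and the class-wise error rates are at most a constant below $1/2$, the best conformal set is optimal up to a factor $K^{o(1)}$ in width (Proposition~\ref{prop:large}).
\end{itemize}
Table~\ref{tab} illustrates the results for a classifier with symmetric errors.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
 & Width, up to $K^{o(1)}$\\
\midrule
Entropy lower bound \citep{behboodi2025} & $K^\varepsilon$\\
Best conformal set & $\max(K^\varepsilon,A)$\\
Best valid set, if $r=1$ or $m\ll\sqrt A$ & $\max(K^\varepsilon,A)$\\
Best valid set, if $r\ge2$ and $m\gg\sqrt A$ & $\max(K^\varepsilon,\sqrt A)$\\
\bottomrule
\end{tabular}
\caption{\label{tab}Symmetric errors at a fixed rate $\varepsilon\le1/2$, with $r=O(\log K)$ and $m$ a power of $K$. The signs $\ll,\gg$ denote a gap by a power of $K$. See Theorem~\ref{th:sym}.}
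\end{table}

The square root has a simple explanation. About $A$ classes have a calibration sample that consists of noise only. A permutation test cannot exclude that these classes are pure noise and that the whole batch comes from them. But if that were so, independent sampling would produce about $A$ further such samples among the other classes. The number of such samples fluctuates by about $\sqrt A$, so only that many pure-noise classes can go unnoticed.

We close this section with related work. Joint conformal sets for several test examples go back to \citet{vovk2013}. The closest lower bounds are those of \citet{correia2024} and \citet{behboodi2025}, in terms of the conditional entropy $H(Y|X)$. They do not involve the calibration sample, and the latter are attained by an oracle. For fixed $r$ and $\varepsilon<1/2$, Table~\ref{tab} shows that they miss the cost of \eqref{valid} by a power of $K$ per example.

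Sets that are valid under exchangeability invert permutation tests; see \citet{tibshirani2026} for a recent account. This justifies the name given to \eqref{conf}. A finite exchangeable law need not be a mixture of iid laws \citep{diaconis1980}, and \citet{vovk2025a,vovk2025b} studies what this is worth for one test example and marginal validity. Improvements exist there, but for e-values they are limited to a factor $\mathrm e$ on average over false labels. For many classes and one test example, \citet{ding2023} and \citet{bhattacharyya2026} share information between classes by relaxing class-conditional coverage. We keep \eqref{valid} unchanged.

Several of our tools are classical. Our method adapts the idea behind honest confidence balls, which is to estimate a squared distance without bias \citep{li1989,robins2006}. \citet{lee2021} use repeated covariate values in this way for distribution-free regression. Our lower bounds use the counting argument of \citet{verdu1994} and the second-moment method for sparse mixtures \citep[e.g.,][]{baraud2002}. All proofs are in the appendix.

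\section{Lower bounds}

\subsection{Conformal batch prediction sets}\label{sec:lowconf}

Let ties between scores be broken at random. The class-calibrated conformal $p$-values at the vector $y$ are functions of the ranks within the groups, and these ranks have the same joint law under all $y$-invariant laws. Hence any valid set that decides on $y$ from $y$ and these $p$-values is conformal. This covers the Bonferroni, Simes, Storey--Simes and Fisher sets of \citet{gazin2024}, and their Algorithm~1 in general. Their Algorithm~2, which includes the estimated likelihood ratio method, is a within-group permutation test and is also conformal.

\begin{theorem}\label{th:conf}
Assume \eqref{noise} and let $\delta\in(0,1)$. Then
\[
\P\big(|\cC|\ge\delta(A/2)^m\big)\ge1-\alpha-\delta-4/A
\]
in each of the following cases: (a) $\cC$ is conformal; (b) $\cC$ is valid and $r=1$; (c) $\cC$ satisfies \eqref{valid} with equality for all $Q$ and $y$.
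\end{theorem}

See \S~\ref{proof:conf} for the proof. Case (c) is a version of the classical fact that tests of exact level are permutation tests \citep{lehmann1949}. It shows that a set can beat the bound only by overcovering under some distributions.

\subsection{General batch prediction sets}

\begin{theorem}\label{th:any}
Assume \eqref{noise}, let $\delta\in(0,1)$, and let $g$ be an integer with $1\le g\le\min(m,\sqrt A)$. Every valid set satisfies
\[
\P\big(|\cC|\ge\delta A^g g^{m-g}\big)\ge1-\alpha-2\delta-g/\sqrt A .
\]
\end{theorem}

See \S~\ref{proof:any} for the proof. If $m=o(\sqrt A)$, the choice $g=m$ gives a width of order $A$, as for conformal sets. For larger batches, we take $g$ to be a small multiple of $\sqrt A$ and get a width of order $\sqrt A$. Both theorems apply even to sets designed with full knowledge of $\P$.

We also need the entropy bound of \citet{behboodi2025}, in a form that holds in probability. Let $p(k|x)$ be the probability of label $k$ given the covariate $x$ for a batch example under $\P$, and let $H=\E[-\log p(Y|X)]$.

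\begin{proposition}\label{prop:ent}
If $m\to\infty$, every valid set has width at least $\mathrm e^{H}K^{-o(1)}$ with probability at least $1-\alpha-o(1)$.
\end{proposition}

The short argument is recalled in \S~\ref{proof:ent}.

\section{Method using the dispersion of the error rates}

\subsection{Dispersion batch prediction set}

Let $r\ge2$, and let $h:\mathcal X\to[K]$ be a pre-trained classifier. Choose $\tau\in(0,1/2]$, guesses $\tau_k\in[0,\tau]$ for the error rates of $h$ in the classes $k\in[K]$, and $D\ge1$. Put $\beta=\alpha/3$ and
\[
B_{k,j}=\ind{h(Z_{k,j})\ne k},\qquad \omega_k=\min\big(\#\{i:h(X_i)=k\},\,m/D\big).
\]
The set is built from two statistics:
\[
W=\sum_{k=1}^K(B_{k,1}-\tau_k)(B_{k,2}-\tau_k)\prod_{j=3}^rB_{k,j},\qquad
V=\sum_{k=1}^K\omega_k(B_{k,1}-\tau_k)(B_{k,2}-\tau_k).
\]
If $\theta_k$ is the true error rate in class $k$, they are unbiased, given the batch, for
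\begin{equation}\label{phipsi}
\Phi=\sum_{k=1}^K\theta_k^{r-2}(\theta_k-\tau_k)^2,\qquad \Psi=\sum_{k=1}^K\omega_k(\theta_k-\tau_k)^2,
\end{equation}
with $0^0=1$. This is where independence matters. The terms in \eqref{phipsi} are nonnegative, so good classes cannot hide bad ones. Under exchangeability alone, the corresponding expectations may be negative.

We use $W$ to bound the number of classes on which $h$ almost always fails, and $V$ to bound the excess of errors in the other classes. With $x_+=\max(x,0)$, let
\begin{align*}
\hat g&=D+10\Big(2W_++2\sqrt{3K\tau^r/\beta}+(r+1)^2/\beta\Big),\\
\hat t&=4r\Big(mV_++m^2/\sqrt{\beta D}\Big)^{1/2}+2\sqrt{rm/\beta}.
\end{align*}
The \emph{dispersion batch prediction set} is
\begin{equation}\label{disp}
\CD=\Big\{y\in[K]^m:\ \exists\,G\subset[K],\ |G|\le\hat g,\ \sum_{i:\,y_i\notin G}\big(\ind{h(X_i)\ne y_i}-\tau\big)\le\hat t\Big\}.
\end{equation}
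To test a given $y$, compute the contribution of each class to the sum and drop up to $\lfloor\hat g\rfloor$ of the largest positive ones.

\begin{theorem}\label{th:disp}
The set $\CD$ is valid for all $K$, $m$, $r\ge2$ and all the above choices of $h,\tau,(\tau_k),D$. Moreover,
\begin{equation}\label{dispsize}
|\CD|\le(K+1)^{\hat g}\,K^{\hat t}\,(\hat g+2K^\tau)^m .
\end{equation}
Suppose in addition that $\tau$ is fixed, $r=O(\log K)$, $D=(r\log K)^4$, $m\ge(\sqrt{K\tau^r}+D)\log K$, and $\theta_k=\tau_k$ for all $k$. Then, whatever the true batch labels, the width of $\CD$ is $O_P(K^\tau+\sqrt{K\tau^r})$.
\end{theorem}

See \S~\ref{proof:disp} for the proof.

\subsection{Adaptive dispersion batch prediction set}

A common error rate need not be known. Keep two calibration examples per class, and define the \emph{adaptive dispersion set} by \eqref{disp} with $r=2$, $\tau=1/2$, $\beta=\alpha/5$, $D=(2\log K)^4$, and all $\tau_k$ equal to
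\[
\hat\tau=\min\Big(\frac12,\ \frac1{2K}\sum_{k=1}^K(B_{k,1}+B_{k,2})\Big).
\]

\begin{proposition}\label{prop:adapt}
The adaptive dispersion set is valid for all $K$ and $m$. If the $\theta_k$ have a common value $\theta\le1/2$ and $m\ge\sqrt K\log K$, its width is $O_P(\sqrt K)$, whatever the true batch labels.
\end{proposition}

See \S~\ref{proof:adapt} for the proof.

\subsection{The square-root law}

\begin{theorem}\label{th:sqrt}
Fix $r\ge2$ and $\varepsilon\in(0,1)$. Assume \eqref{noise} and $m\ge\sqrt K\log K$.
\begin{itemize}
\item[(i)] Every conformal set has width at least $\varepsilon^rK/3$ with probability at least $1-\alpha-o(1)$.
\item[(ii)] For each $c\in(0,1/2)$, every valid set has width at least $c\sqrt{\varepsilon^rK}$ with probability at least $1-\alpha-2c-o(1)$.
\item[(iii)] If some classifier $h$ satisfies $\theta_k=P_k(h\ne k)\le1/2$ for all $k$, there is a valid set of width $O_P(\sqrt K)$. It is built from $h$ and $(\theta_k)_{k\in[K]}$, or from $h$ alone if the $\theta_k$ are equal.
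\end{itemize}
\end{theorem}

See \S~\ref{proof:sqrt} for the proof.

\section{Examples}

\subsection{Symmetric errors}

Fix $\varepsilon\in(0,1/2]$. Let $\mathcal X=[K]$ and $h(x)=x$. Let $P_k$ put mass $1-\varepsilon$ on $k$ and mass $\varepsilon/(K-1)$ on every other point, and let $\pi$ be uniform. Then $R$ is uniform and \eqref{noise} holds.

We say that a family of sets has \emph{optimal exponent} $\gamma$ if two conditions hold. First, every sequence of sets in the family has width at least $K^{\gamma-o(1)}$ with probability at least $1-\alpha-o(1)$. Second, some sequence has width at most $K^{\gamma+o_P(1)}$.

\begin{theorem}\label{th:sym}
In this model, let $A=K^{a+o(1)}$ with $a\in(-\infty,1]$, and $m=K^{\mu+o(1)}$ with $\mu\in(0,\infty)$. The optimal exponent of conformal sets is $\max(\varepsilon,a)$. The optimal exponent of valid sets is
\[
\begin{cases}
\max(\varepsilon,a)&\text{if $r=1$ or $\mu<a/2$},\\
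\max(\varepsilon,a/2)&\text{if $r\ge2$ and $\mu>a/2$}.
\end{cases}
\]
\end{theorem}

See \S~\ref{proof:sym} for the proof. For instance, take $m=K$ and $\varepsilon<1/2$. To reach the entropy exponent $\varepsilon$, conformal sets need $r\sim(1-\varepsilon)\log K/\log(1/\varepsilon)$ examples per class. For general valid sets the threshold is $(1-2\varepsilon)\log K/\log(1/\varepsilon)$.

\subsection{The largest possible gain}

In the next example the classifier is almost perfect. Conformal sets are nevertheless almost uninformative, while a valid set is, with high probability, contained in a small Hamming ball around the predicted labels.

\begin{theorem}\label{th:total}
Let $r\ge2$ and $m\ge K$, and let $\varepsilon\to0$ with $\varepsilon^{-r}=K^{o(1)}$. For large $K$, there are distributions $(P_k)_{k\in[K]}$ on a finite space, and a classifier with class-wise error rates at most $2\varepsilon$, such that the following holds with $\pi$ uniform.
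\begin{itemize}
\item[(i)] Every conformal set has width at least $\varepsilon^{r+3}K^{1-2\varepsilon}/16$ with probability at least $1-\alpha-o(1)$.
\item[(ii)] Some valid set has width at most $(1+o(1))K^{3\varepsilon}$ with probability $1-o(1)$.
\end{itemize}
\end{theorem}

See \S~\ref{proof:total} for the proof. For fixed $r$, the choice $\varepsilon=(\log K)^{-2}$ gives widths of order $K/(\log K)^{2r+6}$ and $1+o(1)$. For any $r=o(\log K)$, the choice $\varepsilon=\exp(-\sqrt{(\log K)/r})$ gives widths $K^{1-o(1)}$ and $K^{o(1)}$.

The construction contains rare marked covariates. The calibration sample certifies that nearly all classes produce them at rate $\varepsilon$. It also certifies that the exceptional classes can explain very few of the marked covariates in the batch. If the batch shows the full rate $\varepsilon$, then almost none of it comes from exceptional classes.

The scale $\log K$ for $r$ cannot be raised, as the next result shows.

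\begin{proposition}\label{prop:large}
Let $r/\log K\to\infty$ and $m\to\infty$. Assume that some classifier has class-wise error rates at most a fixed $\tau<1/2$. Then some conformal set, which depends on $(P_k)$ and $\pi$, has width at most $\mathrm e^{H}K^{o_P(1)}$.
\end{proposition}

This matches Proposition~\ref{prop:ent}. See \S~\ref{proof:large} for the proof.

\section{Discussion}

\citet{gazin2024} suggest looking for better combining functions and better adaptive estimators. With many classes, fixed $r$ and label noise, such changes can reduce the width by a constant factor at most. Under the conditions of Theorem~\ref{th:sqrt}, using independence within classes reduces it by a factor of order $\sqrt K$, which is optimal.

Our results concern the typical size, such as the median, and not the mean. Under \eqref{noise}, every valid set has $\E|\cC|\ge(1-\alpha)A^m$ (see the end of \S~\ref{proof:any}). The mean size of $\CD$ is thus driven by rare samples. Also, the constants in $\CD$ come from Chebyshev's inequality and are too large for practical use. Its small width relies on error rates that are equal or known in advance.

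It remains open to adapt to unknown heterogeneous error rates, and to treat very unbalanced calibration samples. We have also left out the boundary case $\mu=a/2$ in Theorem~\ref{th:sym}.

\begin{thebibliography}{99}\small
\bibitem[Baraud(2002)]{baraud2002} Y.~Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli}, 8, 2002.
\bibitem[Behboodi et~al.(2025)]{behboodi2025} A.~Behboodi, A.~H.~C. Correia, F.~V. Massoli and C.~Louizos. Fundamental bounds on efficiency-confidence trade-off for transductive conformal prediction. arXiv:2509.04631, 2025.
\bibitem[Bhattacharyya et~al.(2026)]{bhattacharyya2026} A.~Bhattacharyya, T.~Ding and R.~F. Barber. Conformal prediction with macro-coverage guarantees. arXiv:2606.28598, 2026.
\bibitem[Correia et~al.(2024)]{correia2024} A.~H.~C. Correia, F.~V. Massoli, C.~Louizos and A.~Behboodi. An information theoretic perspective on conformal prediction. \emph{NeurIPS}, 2024.
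\bibitem[Diaconis and Freedman(1980)]{diaconis1980} P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8, 1980.
\bibitem[Ding et~al.(2023)]{ding2023} T.~Ding, A.~N. Angelopoulos, S.~Bates, M.~I. Jordan and R.~J. Tibshirani. Class-conditional conformal prediction with many classes. arXiv:2306.09335, 2023.
\bibitem[Gazin et~al.(2024)]{gazin2024} U.~Gazin, R.~Heller, E.~Roquain and A.~Solari. Powerful batch conformal prediction for classification. arXiv:2411.02239, 2024.
\bibitem[Lee and Barber(2021)]{lee2021} Y.~Lee and R.~F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. \emph{NeurIPS}, 2021.
\bibitem[Lehmann and Stein(1949)]{lehmann1949} E.~L. Lehmann and C.~Stein. On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.}, 20, 1949.
\bibitem[Li(1989)]{li1989} K.-C. Li. Honest confidence regions for nonparametric regression. \emph{Ann. Statist.}, 17, 1989.
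\bibitem[Nouretdinov et~al.(2003)]{nouretdinov2003} I.~Nouretdinov, V.~V'yugin and A.~Gammerman. Transductive confidence machine is universal. \emph{Algorithmic Learning Theory}, 2003.
\bibitem[Robins and van~der Vaart(2006)]{robins2006} J.~Robins and A.~van~der Vaart. Adaptive nonparametric confidence sets. \emph{Ann. Statist.}, 34, 2006.
\bibitem[Tibshirani et~al.(2026)]{tibshirani2026} R.~J. Tibshirani, R.~F. Barber and A.~Ramdas. Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310, 2026.
\bibitem[Verd\'u and Han(1994)]{verdu1994} S.~Verd\'u and T.~S. Han. A general formula for channel capacity. \emph{IEEE Trans. Inform. Theory}, 40, 1994.
\bibitem[Vovk(2013)]{vovk2013} V.~Vovk. Transductive conformal predictors. \emph{Artificial Intelligence Applications and Innovations}, 2013.
\bibitem[Vovk(2025a)]{vovk2025a} V.~Vovk. Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254, 2025.
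\bibitem[Vovk(2025b)]{vovk2025b} V.~Vovk. Inductive randomness predictors: beyond conformal. arXiv:2503.02803, 2025.
\end{thebibliography}

\appendix

\section{Proofs}

The two elementary counting lemmas used below are in \S~\ref{sec:tech}. The word `data' includes the random seed of $\cC$.

\subsection{Proof of Theorem~\ref{th:conf}}\label{proof:conf}

Write $P_k=\varepsilon R+(1-\varepsilon)P_k'$, and generate each $Z_{k,j}$ by first choosing one of the two components. Let $G$ be the set of classes whose $r$ examples all use the component $R$. Then $|G|$ is binomial with mean $A$, so $\P(|G|<A/2)\le4/A$ by Chebyshev's inequality.

Condition on a value of $G$ with $|G|\ge A/2$. The $K$ calibration samples and the batch remain independent. The batch and the samples of the classes in $G$ are iid from $R$. The sample of a class $k\notin G$ has the exchangeable law
\begin{equation}\label{signed}
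\big(P_k^{\otimes r}-\varepsilon^rR^{\otimes r}\big)/(1-\varepsilon^r).
\end{equation}
We claim that $\P(y\in\cC\mid G)\ge1-\alpha$ for every $y\in G^m$.
\begin{itemize}
\item In case (a), the conditional law is $y$-invariant, because the group of a class outside $G$ contains no batch example.
\item In case (b), \eqref{signed} equals $P_k'$. The conditional law is $\P_{Q,y}$ with $Q_k=R$ on $G$ and $Q_k=P_k'$ elsewhere.
\item In case (c), expand the product of the laws \eqref{signed}. The conditional law is a linear combination of laws $\P_{Q,y}$ with coefficients summing to one. Each of them gives coverage exactly $1-\alpha$, hence so does the combination.
\end{itemize}
Draw $Y'$ uniformly from $G^m$, independently of the data given $G$. Lemma~\ref{lem:low} with $u=|G|^{-m}$ gives $\P(|\cC|\ge\delta|G|^m\mid G)\ge1-\alpha-\delta$. Averaging over $G$ gives the result. \qed

\subsection{Proof of Theorem~\ref{th:any}}\label{proof:any}

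Define a joint law $\Q$ of a label vector $Y'$ and of the data as follows. Draw $Y_1',\dots,Y_g'$ from $[K]$ without replacement, and let $G$ be the set of these labels. Draw the other $m-g$ labels independently and uniformly from $G$. Given $Y'=y$, draw the data from $\P_{Q,y}$, where $Q_k=R$ for $k\in G$ and $Q_k=P_k$ otherwise. By \eqref{valid}, $\Q(Y'\in\cC)\ge1-\alpha$.

Given $Y'=y$, the batch is iid from $R$, as under $\P$. By \eqref{noise}, the density of the data with respect to $\P$ is therefore
\begin{equation}\label{LG}
L_G=\prod_{k\in G}\prod_{j=1}^r\frac{dR}{dP_k}(Z_{k,j})\le\varepsilon^{-r|G|}.
\end{equation}
Since $g^2\le K$, we have $K(K-1)\cdots(K-g+1)\ge K^g(1-g^2/(2K))\ge K^g/2$. Hence $\Q(Y'=y)\le2K^{-g}g^{g-m}$ for all $y$. With $M=\delta A^gg^{m-g}$, and summing over the possible values $y$ of $Y'$,
\[
\Q(Y'\in\cC,\,|\cC|<M)=\E\Big[\ind{|\cC|<M}\sum_{y\in\cC}\Q(Y'=y)L_{G(y)}\Big]\le2MA^{-g}g^{g-m}=2\delta .
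\]
So $\Q(|\cC|\ge M)\ge1-\alpha-2\delta$.

It remains to pass from $\Q$ to $\P$. Under $\Q$, the data have density $\bar L$, the average of $L_G$ over the $g$-subsets $G$. Under $P_k$, the ratio $dR/dP_k$ has mean $1$ and second moment at most $1/\varepsilon$. Thus, for independent uniform $g$-subsets $G$ and $G'$,
\[
\E\bar L^2\le\E\,\varepsilon^{-r|G\cap G'|}=\E\sum_{S\subset G}(\varepsilon^{-r}-1)^{|S|}\ind{S\subset G'}\le\Big(1+\frac{g}{K\varepsilon^r}\Big)^g\le\mathrm e^{g^2/A}\le1+\frac{2g^2}A .
\]
Here we used that a fixed $S$ lies in $G'$ with probability at most $(g/K)^{|S|}$, and that $g^2\le A$. The total variation distance between the two laws of the data is at most $\frac12(\E\bar L^2-1)^{1/2}\le g/\sqrt A$. This proves the theorem. \qed

\medskip
For the bound on the mean, fix any $y$ and let $G$ be the set of its entries. Then \eqref{valid} and \eqref{LG} give $1-\alpha\le\varepsilon^{-rm}\P(y\in\cC)$. Summing over $y$ yields $\E|\cC|\ge(1-\alpha)A^m$.

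\subsection{Proof of Proposition~\ref{prop:ent}}\label{proof:ent}

The true label vector $Y$ satisfies $\P(Y\in\cC)\ge1-\alpha$, and its law given the data is $q(y)=\prod_ip(y_i|X_i)$. For $s>0$ we have $\P(p(Y_1|X_1)\le s)\le Ks$. So $-\log p(Y_1|X_1)$ is stochastically smaller than $\log K$ plus a standard exponential variable, and its variance is at most $(\log K+2)^2$. Put $\delta=m^{-1/2}$ and $u=\exp(-mH+(\log K+2)m^{3/4})$. Chebyshev's inequality gives $\P(q(Y)>u)\le\delta$. By Lemma~\ref{lem:low}, $|\cC|\ge\delta/u$ with probability at least $1-\alpha-2\delta$. \qed

\subsection{Proof of Theorem~\ref{th:disp}}\label{proof:disp}

Fix $Q$ and $y$, and work under $\P_{Q,y}$. Put $\theta_k=Q_k(h\ne k)$ and $b_i=\ind{h(X_i)\ne y_i}$. We show that, with probability at least $1-3\beta$, the deterministic set
\[
G=\{k:\theta_k>1-1/(4r)\}\cup\{k:m_k(y)>m/D\}
\]
satisfies both conditions in \eqref{disp}.

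\emph{Step 1: the size of $G$.} Since $\tau_k\le1/2$,
\[
\E(B_{k,1}-\tau_k)^2=\tau_k(1-\tau_k)+(1-2\tau_k)(\theta_k-\tau_k)\le\max(\theta_k,\tau_k).
\]
So the $k$th term of $W$ has second moment at most $\max(\theta_k,\tau_k)^r$. If $\theta_k\le(1+1/r)\tau_k$, this is at most $3\tau^r$. Otherwise $\theta_k\le(r+1)(\theta_k-\tau_k)$, and it is at most $(r+1)^2\theta_k^{r-2}(\theta_k-\tau_k)^2$. Therefore
\begin{equation}\label{varW}
\E W=\Phi,\qquad\Var W\le3K\tau^r+(r+1)^2\Phi .
\end{equation}
By Chebyshev's inequality, with probability at least $1-\beta$,
\[
\Phi\le W+\sqrt{3K\tau^r/\beta}+(r+1)\sqrt{\Phi/\beta}\le W+\sqrt{3K\tau^r/\beta}+\frac\Phi2+\frac{(r+1)^2}{2\beta},
\]
and this implies
\begin{equation}\label{E1}
D+10\Phi\le\hat g .
\end{equation}
A class with $\theta_k>1-1/(4r)$ contributes at least $(3/4)(3/8)^2>1/10$ to $\Phi$. Fewer than $D$ classes have $m_k(y)>m/D$. So \eqref{E1} gives $|G|\le\hat g$.

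\emph{Step 2: the errors outside $G$.} Given the batch, $V$ has mean $\Psi$ and variance at most $\sum_k\omega_k^2\le m^2/D$. So, with probability at least $1-\beta$,
\begin{equation}\label{E2}
\Psi\le V+m/\sqrt{\beta D}.
\end{equation}
For $y_i\notin G$, the variables $\xi_i=(b_i-\theta_{y_i})/(1-\theta_{y_i})$ are independent and centered, with variance $\theta_{y_i}/(1-\theta_{y_i})\le4r$. So, with probability at least $1-\beta$,
\begin{equation}\label{E3}
\sum_{i:\,y_i\notin G}\xi_i\le2\sqrt{rm/\beta}.
\end{equation}
Checking the cases $b_i=0$ and $b_i=1$ gives the identity
\[
b_i-\tau=(1-\tau)\xi_i+(1-b_i)\frac{\theta_{y_i}-\tau}{1-\theta_{y_i}} .
\]
For $k\notin G$, at most $\omega_k$ indices have $y_i=k$ and $b_i=0$: these indices satisfy $h(X_i)=k$, and $m_k(y)\le m/D$. Also $\theta_k-\tau\le|\theta_k-\tau_k|$ and $\sum_k\omega_k\le m$. On \eqref{E2} and \eqref{E3}, the Cauchy--Schwarz inequality gives
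\[
\sum_{i:\,y_i\notin G}(b_i-\tau)\le2\sqrt{rm/\beta}+4r\sum_k\omega_k|\theta_k-\tau_k|\le2\sqrt{rm/\beta}+4r\sqrt{m\Psi}\le\hat t .
\]
Thus \eqref{E1}, \eqref{E2} and \eqref{E3} together imply $y\in\CD$, which proves validity.

\emph{Step 3: the size of $\CD$.} Apply Lemma~\ref{lem:up} with $\lambda=1$ and $T_i(k)=\ind{h(X_i)\ne k}-\tau$. Since $\sum_kK^{-T_i(k)}=K^\tau+(K-1)K^{\tau-1}\le2K^\tau$, we obtain \eqref{dispsize}.

Under the additional assumptions, $\Phi=\Psi=0$. Then $W=O_P(\sqrt{K\tau^r})$ by \eqref{varW}, and $V=O_P(m/\sqrt D)$. It follows that
\[
\hat g=O_P(\sqrt{K\tau^r}+D)=O_P(m/\log K),\qquad\hat t=O_P(rmD^{-1/4}+\sqrt{rm})=O_P(m/\log K).
\]
Take $m$th roots in \eqref{dispsize} and use $D=o(K^\tau)$ to conclude. \qed

\subsection{Proof of Proposition~\ref{prop:adapt}}\label{proof:adapt}

Write $W(u),V(u),\Phi(u),\Psi(u)$ for the four quantities with $r=2$ and all $\tau_k$ equal to $u$. The terms in $u^2$ cancel in $W(u)-\Phi(u)$ and in $V(u)-\Psi(u)$, so both differences are affine in $u$. Also $\Var W(u)\le K$ for $u\in[0,1/2]$. With probability at least $1-4\beta$, the inequalities
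\[
\Phi(u)\le W(u)+\sqrt{K/\beta},\qquad\Psi(u)\le V(u)+m/\sqrt{\beta D}
\]
hold at $u=0$ and at $u=1/2$, and hence at $u=\hat\tau$. They imply \eqref{E1} and \eqref{E2}, because $2\sqrt{3K\tau^2/\beta}\ge\sqrt{K/\beta}$. The set $G$ and the event \eqref{E3} do not involve the $\tau_k$. The previous proof thus gives coverage at least $1-5\beta$.

Suppose that all $\theta_k$ equal $\theta\le1/2$. Then $(\hat\tau-\theta)^2=O_P(1/K)$, so $\Phi(\hat\tau)=O_P(1)$ and $\Psi(\hat\tau)=O_P(m/K)$. Bounding the affine differences by their values at $0$ and $1/2$ gives $W(\hat\tau)=O_P(\sqrt K)$ and $V(\hat\tau)=O_P(m/\sqrt D)$. We conclude as in Step~3 above. \qed

\subsection{Proof of Theorem~\ref{th:sqrt}}\label{proof:sqrt}

For (i), take $\delta=(2/3)^m$ in Theorem~\ref{th:conf}. For (ii), take $\delta=2^{-m}$ and $g=\lceil2c\sqrt A\rceil$ in Theorem~\ref{th:any}, and note that $A^gg^{m-g}\ge g^m$. For (iii), use Theorem~\ref{th:disp} with $\tau=1/2$ and $\tau_k=\theta_k$. Its condition on $m$ holds because $\sqrt{K2^{-r}}+D\le\sqrt K$ for large $K$. For equal error rates, use Proposition~\ref{prop:adapt}. \qed

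\subsection{Proof of Theorem~\ref{th:sym}}\label{proof:sym}

\emph{Lower bounds.} We have $H\ge\varepsilon\log(K-1)$, so Proposition~\ref{prop:ent} gives the exponent $\varepsilon$ in all cases. Now let $a>0$ and $\delta=2^{-m}$. Theorem~\ref{th:conf} gives the exponent $a$ for conformal sets, and for valid sets if $r=1$. If $\mu<a/2$, Theorem~\ref{th:any} with $g=m$ gives the exponent $a$. If $\mu>a/2$, the same theorem with $g=\lfloor\sqrt A/\log K\rfloor$ gives the exponent $a/2$.

\emph{Upper bounds.} Since $a$ is finite, $r=O(\log K)$. If $r\ge2$ and $\mu>a/2$, Theorem~\ref{th:disp} with $\tau_k=\tau=\varepsilon$ gives the exponent $\max(\varepsilon,a/2)$. It remains to find a conformal set with exponent $\max(\varepsilon,a)$. If $a=1$, take $[K]^m$. So assume $a<1$, which forces $r\to\infty$.

Let $c_k=\sum_jB_{k,j}$ and $u_k=c_k/(r+1-c_k)\in[0,r]$. Put $D=(r\log K)^4$, $t=rm/\sqrt{\alpha D}$, and
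\[
T_i(k)=\begin{cases}\ind{c_k<r}&\text{if }X_i\ne k,\\-u_k&\text{if }X_i=k,\end{cases}
\qquad
\cC=\Big\{y:\sum_{i:\,m_{y_i}(y)\le m/D}T_i(y_i)\le t\Big\}.
\]
Under a $y$-invariant law, condition on the multiset of values in each group. The groups are then ordered uniformly and independently. Fix $i$, let $k=y_i$, and condition further on $s=c_k+\ind{X_i\ne k}$. Then $X_i\ne k$ has probability $s/(r+1)$. If $s\le r$, the mean of $T_i(k)$ is
\[
\frac s{r+1}-\frac{r+1-s}{r+1}\cdot\frac s{r+1-s}=0 .
\]
If $s=r+1$, then $T_i(k)=0$. Given the multisets, the sum defining $\cC$ therefore consists of independent centered class contributions, bounded by $rm_k(y)$ in absolute value. Its variance is at most $r^2m^2/D$. By Chebyshev's inequality, $\cC$ is conformal.

Let $F=\#\{k:c_k=r\}$ and $\Delta_i=((1-\varepsilon)u_{X_i}-\varepsilon)_+$. Then
\[
\sum_kK^{-(1-\varepsilon)T_i(k)}\le F+K^\varepsilon+K^{\varepsilon+\Delta_i}.
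\]
Fewer than $D$ classes are left out of the sum defining $\cC$. Lemma~\ref{lem:up} with $\lambda=1-\varepsilon$ gives
\[
|\cC|\le(K+1)^D\,K^{t+\sum_i\Delta_i}\,(D+F+2K^\varepsilon)^m .
\]
Under $\P$ we have $\E F=A$, and both $D$ and $t$ are $o(m)$. The batch is independent of the calibration sample, so $c_{X_i}$ is binomial with parameters $(r,\varepsilon)$. Hence $u_{X_i}\to\varepsilon/(1-\varepsilon)$ in probability. Moreover $u_{X_i}\le r$ always, and $u_{X_i}\le3$ unless $c_{X_i}>3r/4$, an event of probability at most $\mathrm e^{-r/8}$ by Hoeffding's inequality. Thus $\E\Delta_i\to0$ and $\sum_i\Delta_i=o_P(m)$. The width is at most $K^{\max(\varepsilon,a)+o_P(1)}$. \qed

\subsection{Proof of Theorem~\ref{th:total}}\label{proof:total}

\emph{Construction.} Put $L=\lceil\varepsilon^{-3}\rceil$ and $d=\lceil\varepsilon^{-r}\log^2K\rceil$. The quantities $1/\varepsilon$, $L$ and $d$ are all $K^{o(1)}$. Take two partitions of $[K]$: one into \emph{small blocks} with sizes in $[d,2d]$, and one into $L$ \emph{large blocks} with sizes in $[K/(2L),2K/L]$. Let $S_k$ and $\Lambda_k$ be the small and the large block containing $k$.

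Let $\cS$ be the set of small blocks, viewed as new symbols; these are the marked covariates. Take $\mathcal X=[K]\sqcup\cS$ and
\[
P_k=(1-2\varepsilon)\,\delta_k+\varepsilon\,\delta_{S_k}+\varepsilon\,\mathrm{Unif}(\Lambda_k),
\]
where $\delta_x$ is the point mass at $x$. Any classifier with $h(x)=x$ on $[K]$ has error rates at most $2\varepsilon$. The law $R$ puts mass $(1-\varepsilon)/K$ on each $x\in[K]$, and mass $\varepsilon|S|/K$ on each symbol $S\in\cS$.

\medskip
\emph{Proof of (i).} Generate each calibration example by first choosing one of the three components of $P_k$. Let $G_1$ be the set of classes whose $r$ examples all use $\delta_{S_k}$, and $G_2$ the set of those whose examples all use $\mathrm{Unif}(\Lambda_k)$. Put $N=K\varepsilon^r/(4L)=K^{1-o(1)}$.

The probability that $G_1$ misses some small block is at most $K\exp(-d\varepsilon^r)=o(1)$. By Chebyshev's inequality, the probability that some large block has fewer than $N$ elements of $G_2$ is at most $2L/N=o(1)$. Condition on a value of $(G_1,G_2)$ for which neither happens.

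Define artificial labels independently for each $i$. If $X_i=S\in\cS$, let $Y_i'=\min(G_1\cap S)$. If $X_i=x\in[K]$, draw $Y_i'$ uniformly from $G_2\cap\Lambda_x$. Given $Y'=y$, the $X_i$ are independent of each other and of the calibration sample. If $y_i=k\in G_1$, then $X_i=S_k$. If $y_i=k\in G_2$, then $X_i$ is uniform on $\Lambda_k$, because $R$ is constant on $[K]$.

So the group of each class in $G_1\cup G_2$ is iid. Every other group consists of an exchangeable calibration sample, and the groups are independent. The conditional law is therefore $y$-invariant, and a conformal set contains $Y'$ with probability at least $1-\alpha$.

Given the data, each value of $Y'$ has probability at most $N^{-J}$, where $J=\#\{i:X_i\in[K]\}$. Since $\varepsilon m\to\infty$, we have $J\ge(1-2\varepsilon)m$ with probability $1-o(1)$. Apply Lemma~\ref{lem:low} with $u=N^{-(1-2\varepsilon)m}$ and $\delta=2^{-m}$. With probability at least $1-\alpha-o(1)$, the width is at least
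\[
N^{1-2\varepsilon}/2\ge NK^{-2\varepsilon}/2\ge\varepsilon^{r+3}K^{1-2\varepsilon}/16 .
\]

\medskip
\emph{Proof of (ii).} Say that $x\in\mathcal X$ is \emph{foreign} to $k$ if $x\notin\Lambda_k\cup\{S_k\}$. In this proof, let $B_{k,j}=\ind{Z_{k,j}\ne k}$, $B'_{k,j}=\ind{Z_{k,j}\in\cS}$, and
\[
U=\sum_k\big[(B_{k,1}-2\varepsilon)(B_{k,2}-2\varepsilon)+(B'_{k,1}-\varepsilon)(B'_{k,2}-\varepsilon)\big].
\]
Consider the following checks:
\begin{itemize}
\item[(a)] no $Z_{k,j}$ is foreign to $k$;
\item[(b)] $U\le K^{2/3}$;
\item[(c)] at least $\varepsilon m-m^{2/3}$ of the $X_i$ lie in $\cS$;
\item[(d)] each symbol of $\cS$ occurs at most $dm/K$ times in the batch, and each large block contains at most $12m/L$ of the $X_i$.
\end{itemize}
If all the checks pass, let $\cC=\{y:\#\{i:X_i\ne y_i\}\le3\varepsilon m\}$. Otherwise let $\cC=[K]^m$.

\emph{Width.} When the checks pass, $|\cC|\le K^{3\varepsilon m}\sum_{j\le3\varepsilon m}\binom mj$, so the width is at most $(1+o(1))K^{3\varepsilon}$. We show that they pass with probability $1-o(1)$ under $\P$. Check (a) always passes. For (b), we have $\E U=\sum_k(\varepsilon/|\Lambda_k|)^2=o(1)$ and $\Var U\le4K$. Chebyshev's inequality then handles both (b) and (c).

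For (d), a binomial variable with mean $\nu$ exceeds $t\ge6\nu$ with probability at most $(\mathrm e\nu/t)^t\le2^{-t}$, by Chernoff's bound. The means here are at most $2\varepsilon dm/K$ and $2m/L$. Both thresholds are at least $\log^2K$ for large $K$, since $m\ge K$. A union bound over the blocks completes the argument.

\emph{Validity.} Fix any $Q$ and $y$. Let $\theta_k$, $s_k$ and $q_k$ be the $Q_k$-probabilities that a covariate differs from $k$, lies in $\cS$, and is foreign to $k$, respectively. Put $\Delta_k=(\theta_k-2\varepsilon)^2+(s_k-\varepsilon)^2$, so that $\E U=\sum_k\Delta_k$. Non-coverage requires all the checks to pass. The estimates below are uniform in $(Q,y)$.

If $\prod_k(1-q_k)\le\alpha$, then (a) passes with probability at most $\alpha$. If $\sum_k\Delta_k>2K^{2/3}$, then (b) passes with probability at most $4K^{-1/3}$, which is at most $\alpha$ for large $K$. Assume that neither condition holds. Then the odds $\rho_k=q_k/(1-q_k)$ and the set $E=\{k:\Delta_k>K^{-1/6}\}$ of exceptional classes satisfy
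\[
\sum_k\rho_k\le\prod_k(1+\rho_k)<1/\alpha,\qquad|E|\le2K^{5/6}.
\]
Let $F_i$ indicate that $X_i$ is foreign to $y_i$. The three sums
\[
\sum_i\big(F_i-(1-F_i)\rho_{y_i}\big),\qquad\sum_{i:\,y_i\notin E}\big(\ind{X_i\in\cS}-s_{y_i}\big),\qquad\sum_{i:\,y_i\notin E}\big(\ind{X_i\ne y_i}-\theta_{y_i}\big)
\]
are centered. Their variances are at most $m/\alpha$, since the $i$th term of the first sum has variance $\rho_{y_i}$. So all three are at most $m^{2/3}$, except with probability at most $3m^{-1/3}/\alpha$, which is at most $\alpha$ for large $K$. It suffices to show that $y\in\cC$ when these three bounds hold and the checks pass.

By (d), for each $k$, at most $12m/L+dm/K\le13m/L$ of the $X_i$ are not foreign to $k$. The first sum then gives
\[
\sum_iF_i\le\frac{13m}L\sum_k\rho_k+m^{2/3}=O(\varepsilon^3m).
\]
Let $M=\#\{i:y_i\in E\}$. If $y_i\in E$ and $X_i\in\cS$, then either $F_i=1$ or $X_i$ is one of the symbols $S_k$, $k\in E$. Count the marked covariates using (c), (d) and the second sum:
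\[
\varepsilon m-m^{2/3}\le\sum_iF_i+|E|\frac{dm}K+(m-M)(\varepsilon+K^{-1/12})+m^{2/3}=\varepsilon(m-M)+O(\varepsilon^3m).
\]
Hence $M=O(\varepsilon^2m)$. The third sum finally gives, for large $K$,
\[
\#\{i:X_i\ne y_i\}\le M+m(2\varepsilon+K^{-1/12})+m^{2/3}\le3\varepsilon m .
\]
So $y\in\cC$, and $\cC$ is valid for all large $K$. \qed

\subsection{Proof of Proposition~\ref{prop:large}}\label{proof:large}

Let $h$ be the classifier. Put $f_k(x)=\min(1,-\log p(k|x)/\log K)$ and $\mu_k=\int f_k\,dP_k\in[0,1]$. The confusion matrix $\Gamma=(P_k(h=l))_{k,l}$ satisfies $\|I-\Gamma\|\le2\tau<1$ in the maximum row sum norm. So $v=\Gamma^{-1}(\mu_k)_{k\in[K]}$ exists, with $\max_l|v_l|\le1/(1-2\tau)$. The score $s_k(x)=f_k(x)-v_{h(x)}$ is centered under $P_k$ and bounded in absolute value by $b=1+1/(1-2\tau)$.

Let $\bar s_k=r^{-1}\sum_js_k(Z_{k,j})$ and $T_i(k)=s_k(X_i)-\bar s_k$. Define
\[
\cC=\Big\{y:\sum_iT_i(y_i)\le t\Big\},\qquad t=b\sqrt{2(m+m^2/r)/\alpha}=o(m).
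\]
Under a $y$-invariant law, condition on the multisets of the groups and write $m_k=m_k(y)$. If $m_k\ge1$, class $k$ contributes $m_k$ times the difference between the two means in a uniform split of $m_k+r$ numbers. This difference is centered, with variance $\sigma^2(1/m_k+1/r)$, where $\sigma^2\le2b^2$ is the sample variance of these numbers. The contributions are independent, so the total variance is at most $2b^2(m+m^2/r)$. By Chebyshev's inequality, $\cC$ is conformal.

We have $\sum_kK^{-f_k(x)}=\sum_k\max(p(k|x),1/K)\le2$. Lemma~\ref{lem:up} with $g=0$ and $\lambda=1$ gives
\[
|\cC|^{1/m}\le2K^{\,t/m+\max_k\bar s_k+m^{-1}\sum_iv_{h(X_i)}} .
\]
Under $\P$, Hoeffding's inequality and a union bound give $\max_k|\bar s_k|=o_P(1)$, because $r/\log K\to\infty$. The variables $v_{h(X_i)}$ are iid and bounded, with mean $\sum_k\pi_k\mu_k\le H/\log K$. The result follows. \qed

\section{Technical results}\label{sec:tech}

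The first lemma is a form of the argument of \citet{verdu1994}; see also \citet{behboodi2025}.

\begin{lemma}\label{lem:low}
Let $Y'\in[K]^m$ be jointly distributed with the data, with $\P(Y'\in\cC)\ge1-\alpha$. Let $q(y)$ be the probability of $Y'=y$ given the data. For all $u,\delta>0$,
\[
\P(|\cC|\ge\delta/u)\ge1-\alpha-\delta-\P(q(Y')>u).
\]
\end{lemma}

\begin{proof}
Given the data, the event $\{Y'\in\cC,\ q(Y')\le u\}$ has probability at most $u|\cC|$. Hence $\P(Y'\in\cC,\ q(Y')\le u,\ |\cC|<\delta/u)\le\delta$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:up}
Let $T_i(k)$, $i\in[m]$, $k\in[K]$, be real numbers, and let $g,t,\lambda\ge0$. The number of $y\in[K]^m$ such that $\sum_{i:\,y_i\notin G}T_i(y_i)\le t$ for some $G\subset[K]$ with $|G|\le g$ is at most
\[
(K+1)^gK^{\lambda t}\prod_{i=1}^m\Big(g+\sum_{k=1}^KK^{-\lambda T_i(k)}\Big).
\]
\end{lemma}

\begin{proof}
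There are at most $(K+1)^g$ choices of $G$. For each of them, the indicator of the constraint is at most $K^{\lambda t}\prod_{i:\,y_i\notin G}K^{-\lambda T_i(y_i)}$. The sum of this product over all $y$ is $K^{\lambda t}\prod_i\big(|G|+\sum_{k\notin G}K^{-\lambda T_i(k)}\big)$.
\end{proof}

\end{document}
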